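# Minimax Regret up to Constants for Partially Observable Risk-Sensitive Reinforcement Learning with Hindsight Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of entropic-risk reinforcement learning in tabular POMDPs whose hidden states are revealed after each episode. With $S$ states, $A$ actions, $O$ observations, horizon $H$, risk level $\gamma$ and $K$ episodes, it is

$$\Theta\left(\frac{\sinh(|\gamma|H/2)}{|\gamma|}\sqrt{KHS(SA+O)}\right),$$

with absolute constants and no logarithmic factors. This holds under mild size conditions, once $K$ exceeds $e^{|\gamma|H}HS(SA+O)$ by a power of $\log H$. The upper bound improves that of Zhang, Chen and Huang by a factor of $He^{|\gamma|H/2}$ and removes its logarithm. For risk-averse agents, our bounds match within $O(\sqrt{\log H})$ for every $K$. The algorithm explores with a capped Huber transform of the uncertainty along a trajectory. The lower bound embeds a linear code in the transitions and applies even with two observations.

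## 1 Introduction

Many sequential decisions involve both hidden information and rare outcomes with large consequences. Partially observable Markov decision processes (POMDPs) model the first feature, and the entropic risk measure models the second. General POMDPs are hard to learn, but polynomially many episodes suffice in the risk-neutral case if the hidden states can be reviewed after each episode [2].

Zhang, Chen and Huang [1] initiated the regret analysis of risk-sensitive learning with such hindsight observations. Put $d=HS(SA+O)$, the order of the number of model parameters. The detailed form of their main theorem bounds the regret of Beta Vector Value Iteration (BVVI) by

$$O\left(\frac{e^{|\gamma|H}-1}{|\gamma|}\,H\sqrt{dK\ln\frac{KHSOA}{\delta}}\right).\tag{1}$$

To our knowledge, this remains the best guarantee for the problem, and no matching lower bound is known.

**How much regret is unavoidable when an agent is risk-sensitive and sees the states only in hindsight?**

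An answer up to constants faces two obstacles. First, the usual pigeon-hole argument loses a logarithm, because it charges each parameter once for every doubling of its sample size. Second, a lower bound with $S^2A$ must make a bad action as hard to recognize as its whole transition distribution is to learn. Natural quantities such as $\ell_1$ distance can be estimated with logarithmically fewer samples than that [16].

Our contributions are as follows.

- *Algorithm.* We introduce Huber Width Elimination (HWE), which plays the most uncertain policy among those that may still be optimal.
- *Regret.* We halve the exponent in (1), remove a factor of $H$, and remove the logarithm after an explicit number of episodes.
- *Optimality.* We prove a lower bound that matches simultaneously in $S,A,O,H,K$ and $\gamma$, for both signs of $\gamma$.
- *Techniques.* A Huber-shaped width contracts geometrically from phase to phase, which overcomes the first obstacle. A code played through the agent's actions overcomes the second. Both tools also apply to conditional value at risk (CVaR).

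## 2 Related Work

**Risk-sensitive RL.** For fully observed MDPs, Fei et al. [3] obtained regret with the factor $(e^{|\gamma|H}-1)/|\gamma|$. Liang and Luo [4] proved a lower bound with exponent $\gamma H/6$ for $\gamma>0$. Essakine and Vernade [5] settled best-policy identification up to logarithms. Their worst-case risk factor is the square of ours up to a constant, and their hard instances, like ours, use an event of probability about $e^{-|\gamma|H}$. Wang, Kallus and Sun [6] studied minimax CVaR regret in MDPs.

**POMDP.** Lee et al. [2] introduced hindsight observability and proved an $\Omega(SO/\varepsilon^2)$ sample lower bound. Our emission construction adapts theirs. They also state a risk-neutral upper bound with $SA$ in place of $S^2A$. That statement is incompatible with our lower bound, as Section 9 explains.

**Regret without logarithms.** Zamir et al. [7] attained $O(\sqrt{H^3SAK})$ regret in risk-neutral MDPs for sufficiently large $K$, using a variant of value iteration. We use policy elimination, as in [8], and explore by maximizing uncertainty, as in [9]. Our confidence schedule follows the bandit idea of being more cautious in earlier phases [10].

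**Analytical tools.** Hellinger distance is an established route to variance-sensitive bounds [11]. Lemma 7.1 is a stopped version of the sequential Hellinger inequalities in [12, 13]. Our waiting state and routing tree come from Domingues et al. [14]. Using codes of large dual distance for indistinguishability is standard in property testing [15].

**Notations.** We write $[n]=\{1,\dots,n\}$, $\gamma^+=\max\{\gamma,0\}$ and $\gamma^-=\min\{\gamma,0\}$. The letters $c,C$ denote positive absolute constants. For distributions $p,q$, the affinity is $\sum_z\sqrt{p(z)q(z)}$, and $\mathrm{Hel}^2(p,q)$ is one minus the affinity. Throughout,

$$\beta=|\gamma|H,\qquad \sigma=\sinh(\beta/2),\qquad \Lambda=\lceil\log_2(4H)\rceil,$$

$$d=HS(SA+O),\qquad \bar d=d+HSA\ln(HA/\delta).$$

## 3 Problem Formulation

**The POMDP model.** We use the model of [1]. The initial distribution $\mu_1$, transitions $\mathbb T_{h,a}(\cdot|s)$ and emissions $\mathbb O_h(\cdot|s)$ are unknown. The rewards $r_h(s,a)\in[0,1]$ are known. A policy chooses $a_h$ from the observable history $(a_1,o_2,\dots,a_{h-1},o_h)$. An episode produces a trajectory and a return,

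$$\tau=(s_1,a_1,s_2,o_2,a_2,\dots,s_H,o_H,a_H),\qquad R(\tau)=\sum_{h=1}^H r_h(s_h,a_h).$$

We omit the final pair $(s_{H+1},o_{H+1})$ of [1]. Our algorithm ignores it, and it carries no additional information in our hard instances.

**Hindsight observation.** The learner selects a policy $\pi_k$ before episode $k$ and sees the full trajectory afterwards. The class $\Pi$ may consist of all deterministic policies or of all randomized policies. Our results hold for both choices.

**Learning objective.** For $\gamma\ne0$, let

$$J(\pi)=\frac1\gamma\ln\mathbb E^\pi e^{\gamma R},\qquad \operatorname{Regret}(K)=\sum_{k=1}^K\big(J(\pi^\star)-J(\pi_k)\big),$$

where $\pi^\star$ maximizes $J$. The minimax regret $\mathfrak R(K)$ is the infimum over learners of the worst-case expected regret among POMDPs of the given sizes.

## 4 Confidence Radii and the Width Function

A *row* is one of the distributions $\mu_1$, $\mathbb T_{h,a}(\cdot|s)$ with $h<H$, or $\mathbb O_h(\cdot|s)$ with $2\le h\le H$. Denote the rows by $(p_i)_{i\in\mathcal I}$, and let $m_i\in\{S,O\}$ be the alphabet size of row $i$. Then $|\mathcal I|\le2HSA$ and $\sum_i m_i\le d$. A trajectory draws one sample from each of $2H-1$ distinct rows, and hindsight reveals these rows and samples.

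We maintain estimates $\widehat p_i$ and radii $b_i\in(0,1]$. The radii are *valid* if $\mathrm{Hel}^2(\widehat p_i,p_i)\le b_i$ for every $i$. Hats denote quantities computed in the estimated model.

**Definition 4.1 (Width).** Let $X(\tau)$ be the sum of the radii of the rows used by $\tau$, and set

$$\psi(x)=\min\Big\{x,\frac{\sqrt x}{\Lambda},\frac1\Lambda\Big\},\qquad W(\pi)=\mathbb E^\pi\psi(X),\qquad \widehat W(\pi)=\widehat{\mathbb E}^\pi\psi(X).$$

As a function of $\sqrt x$, $\psi$ is first quadratic and then linear, like Huber's loss, and finally constant. As a function of $x$, it is nondecreasing, concave and subadditive, and

$$\min\{x,\Lambda^{-2}\}\le\psi(x),\qquad \min\{x,1\}\le\Lambda\psi(x).\tag{2}$$

**Definition 4.2 (Risk modulus).** A nondecreasing function $\mathcal E:[0,\infty)\to[0,\infty)$ is a *modulus* for an objective $J\in[0,H]$ if:

1. $|J(\pi)-\widehat J(\pi)|\le\mathcal E(\widehat W(\pi))$ for every $\pi$ whenever the radii are valid;
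2. $\mathcal E(1)\ge H$, and $\mathcal E(tw)\le t^{3/4}\mathcal E(w)$ for all $t\ge1$ and $w\ge0$.

Lemma 7.3 shows that the entropic risk has the modulus

$$\mathcal E(w)=\frac1{|\gamma|}\min\Big\{2\ln\big(1+15\sigma\sqrt{\Lambda w}\big),\ 32\sigma\sqrt w\,\big(1+(e^\beta\Lambda^5w)^{1/4}\big)\Big\}.\tag{3}$$

## 5 Algorithm Design

HWE runs in $L=\lfloor\log_2K\rfloor+1$ phases, with parameters

$$n_\ell=2^{\ell-1},\qquad U=\Lambda+34,\qquad \iota_\ell=\Big\lceil\ln\frac{U|\mathcal I|+2}{\delta}\Big\rceil+L-\ell .$$

**Algorithm 1: Huber Width Elimination**

1. **Input:** $K$, $\delta\in(0,1]$ and a modulus $\mathcal E$.
2. **Initialize:** $\widehat p_i$ uniform, $b_i=1$ and $\Pi_1=\Pi$.
3. **For** $\ell=1,\dots,L$:
   - Give every row an empty batch.
   - **Repeat** $n_\ell$ times, stopping after $K$ episodes in total:
     - Play a maximizer of $\widehat W$ over $\Pi_\ell$, and review its trajectory.
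     - For each row used that has been refreshed fewer than $U$ times in this phase, add the sample to its batch.
     - If the batch of row $i$ now has $2(m_i+\iota_\ell)/b_i$ samples, *refresh* the row: set $\widehat p_i$ to the empirical distribution of the batch, halve $b_i$, and empty the batch.
   - Set $\widehat w_\ell=\max_{\Pi_\ell}\widehat W$ and $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\widehat J(\pi)\ge\max_{\Pi_\ell}\widehat J-2\mathcal E(\widehat w_\ell)\}$.

The batch sizes are integers because each $1/b_i$ is a power of two. The maxima exist by compactness. Like BVVI, HWE optimizes over history-dependent policies and is not computationally efficient.

## 6 Main Results

**Theorem 6.1 (Regret).** For all $S,A,O,H,K\ge1$, $\gamma\neq0$ and $\delta\in(0,1]$, Algorithm 1 with the modulus (3) satisfies

$$\operatorname{Regret}(K)\le C\min\left\{\frac K{|\gamma|}\ln\Big(1+\sigma\sqrt{\frac{\Lambda\bar d}{K}}\Big),\ \ \frac\sigma{|\gamma|}\sqrt{\bar dK}\,\Big[1+\Big(\frac{e^\beta\Lambda^5\bar d}{K}\Big)^{1/4}\Big]\right\}$$

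with probability at least $1-\delta$. The same bound holds in expectation.

**Theorem 6.2 (Lower bound).** Suppose that

$$S\ge400,\qquad A\ge2,\qquad O\ge2,\qquad H\ge28\log_2S.\tag{4}$$

Then, for every $K\ge1$ and $\gamma\ne0$,

$$\mathfrak R(K)\ge\frac K{80|\gamma|}\ln\left(1+\sigma\sqrt{\min\{2^{-31}d/K,\ e^{-\gamma^+H}\}}\right).$$

**Corollary 6.3 (Minimax regret).** Assume (4) and $S+O/A\ge\ln(HA)$.

(a) For every $\gamma\ne0$ and $K\ge e^\beta\Lambda^5d$,

$$\mathfrak R(K)=\Theta\left(\frac{\sinh(|\gamma|H/2)}{|\gamma|}\sqrt{KHS(SA+O)}\right).$$

(b) Let $\Phi(K)=\frac K{|\gamma|}\ln\big(1+\sigma\sqrt{\min\{1,d/K\}}\big)$. Then

$$c\,\Phi(K)\le\mathfrak R(K)\le C\sqrt\Lambda\,\Phi(K)$$

for every $K$ if $\gamma<0$, and for $K\ge e^\beta d$ if $\gamma>0$.

**Corollary 6.4 (Sample complexity).** With probability at least $1-\delta$, the last policy played by HWE is $\varepsilon$-optimal whenever

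$$K\ge C\bar d\left(\frac{\sigma^2}{\gamma^2\varepsilon^2}+e^\beta\Lambda^5\right).$$

**Corollary 6.5 (CVaR).** Replace $J$ by the mean of the lowest $\alpha$-fraction of the return distribution, where $\alpha\in(0,1]$. Under the size assumptions of Corollary 6.3, the minimax regret is $\Theta(H\sqrt{dK/\alpha})$ for $K\ge\Lambda^5d/\alpha$. The case $\alpha=1$ is risk-neutral.

**Remark 6.6.** We have $e^\beta-1=2e^{\beta/2}\sigma$. Theorem 6.1 therefore improves (1) by a factor of order at least $He^{\beta/2}/\sqrt\Lambda$ in general. For fixed $\delta$ in the range of Corollary 6.3(a), the factor is $He^{\beta/2}\sqrt{\ln(KHSOA)}$. Corollary 6.4 also replaces the $\delta^{-2}$ in the sample complexity of [1] by $\ln(1/\delta)$. We have not optimized the constants.

## 7 Trajectory Laws and the Risk Modulus

In this section the radii are valid and a policy is fixed. Let $P,Q$ be its true and estimated trajectory laws, **in either order**. For a set $G$ of trajectories, put

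$$\rho_G^2=\sum_{\tau\in G}\big(\sqrt{P(\tau)}-\sqrt{Q(\tau)}\big)^2,$$

and write $\rho$ when $G$ contains all trajectories. For $0\le f\le B$, the Euclidean triangle inequality gives

$$\Big|\sqrt{\mathbb E_P[f1_G]}-\sqrt{\mathbb E_Q[f1_G]}\Big|\le\sqrt B\,\rho_G.\tag{5}$$

### 7.1 From Rows to Trajectories

**Lemma 7.1 (Stopped comparison).** Let $0<\lambda\le1/2$, $G=\{X\le\lambda\}$ and $y=\mathbb E_P\min\{X,\lambda\}$. Then

$$\rho_G^2\le16y,\qquad P(G^c)\le y/\lambda,\qquad Q(G^c)\le16y/\lambda.$$

*Proof.* Generate the trajectory one coordinate at a time. Give each coordinate the radius of its row, or radius zero if it is an action. This radius is determined by the preceding coordinates.

Stop just before the running sum of radii would exceed $\lambda$. The possible stopped trajectories are the leaves of a finite tree. Let $\bar P,\bar Q$ be their laws, and let $\bar X\le\min\{X,\lambda\}$ be the sum of the retained radii.

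At a retained coordinate $t$, let $P_t,Q_t$ be the two conditional distributions and let $c_t$ be their affinity. Validity implies $\prod_tc_t\ge1-\bar X\ge1/2$. The distributions $\sqrt{P_tQ_t}/c_t$ define a probability law on the same tree, so

$$\sum\frac{\sqrt{\bar P\bar Q}}{\prod_tc_t}=1.$$

Writing $\bar\rho^2=\sum(\sqrt{\bar P}-\sqrt{\bar Q})^2$, we obtain

$$\bar\rho^2=2\sum\sqrt{\bar P\bar Q}\Big(\frac1{\prod_tc_t}-1\Big)\le4\sum\sqrt{\bar P\bar Q}\,\bar X\le4y+4\bar\rho\sqrt{y/2}.$$

The last step writes $\sqrt{\bar Q}=\sqrt{\bar P}+(\sqrt{\bar Q}-\sqrt{\bar P})$ and uses Cauchy–Schwarz with $\bar X^2\le\bar X/2$. Solving the quadratic inequality gives $\bar\rho\le(\sqrt2+\sqrt6)\sqrt y\le4\sqrt y$.

The event $G$ says exactly that the trajectory is not stopped early, so $\rho_G\le\bar\rho$. Markov's inequality gives $P(G^c)\le y/\lambda$. Finally, (5) applied to the stopped laws gives

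$$\sqrt{Q(G^c)}\le\sqrt{y/\lambda}+4\sqrt y\le4\sqrt{y/\lambda}.\qquad\square$$

**Lemma 7.2 (Width comparison).** Let $w=\mathbb E_P\psi(X)$ and $G=\{X\le\Lambda^{-2}\}$. Then:

(a) $\rho_G^2\le16w$ and $\max\{P(G^c),Q(G^c)\}\le16\Lambda^2w$;

(b) $\rho^2\le50\Lambda w$;

(c) $\mathbb E_Q\psi(X)\le66w$.

*Proof.* Part (a) follows from (2) and Lemma 7.1 with $\lambda=\Lambda^{-2}$.

For (b), apply that lemma with $\lambda=1/2$. Bounding $(\sqrt P-\sqrt Q)^2$ by $P+Q$ on $\{X>1/2\}$ gives $\rho^2\le(16+2+32)y$, and $y\le\Lambda w$ by (2).

For (c), apply (5) to $\psi(X)\le1/\Lambda$. This gives $\sqrt{\mathbb E_Q\psi(X)}\le(1+\sqrt{50})\sqrt w$. $\square$

Thus $W$ and $\widehat W$ agree within a factor of 66, however inaccurate the model still is.

### 7.2 From Trajectories to the Entropic Risk

**Lemma 7.3.** The function (3) is a modulus for the entropic risk.

*Proof.* Take $P$ to be the estimated law, so that $w=\widehat W(\pi)$. Put

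$$B=e^\beta-1,\qquad f=e^{\gamma R-\gamma^-H}-1\in[0,B],\qquad Z_G(P)=1+\mathbb E_P[f1_G].$$

Write $Z$ when $G$ contains all trajectories. Then $|\gamma||J-\widehat J|=|\ln Z(P)-\ln Z(Q)|$.

On $[0,\sqrt B]$, the map $u\mapsto\sqrt{1+u^2}$ has derivative at most $\sqrt{B/(1+B)}$. By (5),

$$\big|\sqrt{Z_G(P)}-\sqrt{Z_G(Q)}\big|\le\frac B{\sqrt{1+B}}\,\rho_G=2\sigma\rho_G.$$

Both square roots are at least one, so

$$|\ln Z_G(P)-\ln Z_G(Q)|\le2\ln(1+2\sigma\rho_G).\tag{6}$$

Taking all trajectories and using Lemma 7.2(b) yields

$$|\gamma||J-\widehat J|\le2\ln(1+15\sigma\sqrt{\Lambda w})\le30\sigma\sqrt{\Lambda w}.\tag{7}$$

Now take $G=\{X\le\Lambda^{-2}\}$. We have $0\le\ln Z(P)-\ln Z_G(P)\le BP(G^c)$, and likewise for $Q$. Hence (6) and Lemma 7.2(a) give

$$|\gamma||J-\widehat J|\le16\sigma\sqrt w+32\sigma e^{\beta/2}\Lambda^2w.\tag{8}$$

The first entry of (3) is given by (7). The second follows from (7), (8) and the inequality $\min\{x,y+z\}\le y+\sqrt{xz}$ for $x,y,z\ge0$.

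Both entries are nondecreasing and satisfy the scaling condition. Finally, $\mathcal E(1)\ge H$ because $1+2\sigma\ge e^{\beta/2}$ and $\sigma\ge\beta/2$. $\square$

## 8 Regret Analysis

We show that HWE has regret at most $CK\mathcal E(\bar d/K)$ for any continuous objective $J\in[0,H]$ with modulus $\mathcal E$. Substituting (3) then proves Theorem 6.1.

Let $D_\ell=2\sum_i(m_i+\iota_\ell)$. Since $\iota_L\ge4$ and $HSA\ln S\le d$,

$$D_{\ell-1}\le\tfrac54D_\ell,\qquad \iota_\ell\le D_\ell\le C(1+L-\ell)\bar d.\tag{9}$$

### 8.1 Good Phases

Fix a phase $\ell<L$ and number its episodes $k=1,\dots,n_\ell$. Let $X_k,W_k,\widehat W_k$ be the functions in force before its $k$th episode. Call the phase *good* if every refresh in it produces a valid radius for that row, and

$$\sum_kW_k(\pi_k)\le2\sum_k\psi(X_k(\tau_k))+2\iota_\ell,\tag{10}$$

$$\sum_k\psi(X_1(\tau_k))\le2\sum_kW_1(\pi_k)+\iota_\ell.\tag{11}$$

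**Lemma 8.1.** Phase $\ell<L$ fails to be good with probability at most $\delta2^{-(L-\ell)}$.

*Proof.* We use Theorem I.3 of Agrawal [17]: if $\widehat p$ is the empirical distribution of $n$ independent samples from a distribution $p$ on $m$ symbols, then

$$\mathbb Ee^{t\,\mathrm{KL}(\widehat p\|p)}\le(1-t/n)^{-(m-1)}\qquad(0\le t<n).$$

Taking $t=n/2$ and using $\mathrm{Hel}^2\le\mathrm{KL}/2$ gives

$$\Pr\big(\mathrm{Hel}^2(\widehat p,p)>(m+\iota)/n\big)\le e^{-\iota}.$$

Condition on the history before the phase. Draw an independent sequence of samples for each row in advance, and let successive uses of the row read this sequence. Its $U$ potential batches are segments whose lengths are already determined. Each potential refresh therefore fails with probability at most $e^{-\iota_\ell}$.

A variable $\xi\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\mu/2-\xi}\le1$ and $\mathbb Ee^{\xi-2\mu}\le1$. Applying these inequalities conditionally in each episode, and then Markov's inequality, shows that (10) and (11) each fail with probability at most $e^{-\iota_\ell}$. A union bound over the $U|\mathcal I|+2$ events finishes the proof. $\square$

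### 8.2 Control the Width

Let $w_\ell=\max_{\Pi_\ell}W$, evaluated at the end of phase $\ell$, and put $w_0=1$.

**Lemma 8.2 (Width contraction).** If $\ell<L$ and phases $1,\dots,\ell$ are good, then $w_\ell\le2^{38}D_\ell/n_\ell$.

*Proof.* The initial radii are valid, so the radii remain valid throughout these phases. Radii only decrease. For any $\pi\in\Pi_\ell$ and any episode $k$ of phase $\ell$, the final width of $\pi$ is therefore at most

$$W_k(\pi)\le66\widehat W_k(\pi)\le66\widehat W_k(\pi_k)\le66^2W_k(\pi_k).$$

Consequently,

$$n_\ell w_\ell\le2^{13}\sum_kW_k(\pi_k).\tag{12}$$

For $u\le U$, let $Y_k^u$ be the sum of the current radii of those rows of $\tau_k$ that have so far been refreshed fewer than $u$ times in this phase. A batch collected at radius $b$ has at most $2(m_i+\iota_\ell)/b$ samples. Hence

$$\sum_kY_k^u\le uD_\ell,\qquad X_k(\tau_k)\le2^{-u}X_1(\tau_k)+Y_k^u.\tag{13}$$

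Write $x=X_1(\tau_k)$, so that $x\le2H\le2^\Lambda$. There are two cases.

*Case $x\le1$.* On this range, $\psi(2^{-34}x)\le2^{-17}\psi(x)$. Subadditivity and (13) with $u=34$ give

$$\psi(X_k(\tau_k))\le2^{-17}\psi(x)+Y_k^{34}.$$

*Case $x>1$.* Here $\psi(x)=1/\Lambda$. Use (13) with $u=U$, and the inequality $\sqrt{a^2+y}\le a+y/(2a)$:

$$\psi(X_k(\tau_k))\le\frac{\sqrt{2^{-34}+Y_k^U}}\Lambda\le2^{-17}\psi(x)+\frac{2^{16}}\Lambda Y_k^U.$$

The second case involves $U=\Theta(\log H)$ batches per row, but the factor $1/\Lambda$ cancels this cost. Indeed, $U/\Lambda\le18$, so summing both cases gives

$$\sum_k\psi(X_k(\tau_k))\le2^{-17}\sum_k\psi(X_1(\tau_k))+2^{21}D_\ell.\tag{14}$$

The policy sets are nested, so $W_1(\pi_k)\le w_{\ell-1}$. Combining (10), (14) and (11),

$$\sum_kW_k(\pi_k)\le2^{-15}n_\ell w_{\ell-1}+2^{23}D_\ell.$$

With (12), this yields

$$n_\ell w_\ell\le\tfrac14n_\ell w_{\ell-1}+2^{36}D_\ell.$$

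The claim is trivial for $\ell=1$. It follows by induction from $n_\ell=2n_{\ell-1}$ and (9), since $\frac12\cdot\frac54\cdot2^{38}+2^{36}\le2^{38}$. $\square$

### 8.3 Sum Up the Phases

For $0\le\ell<L$, define

$$\Delta_\ell=4\mathcal E\big(C_1(1+L-\ell)2^{L-\ell}\bar d/K\big),$$

where $C_1\ge1$ is a sufficiently large absolute constant. We claim that if phases $1,\dots,\ell$ are good, then $\pi^\star\in\Pi_{\ell+1}$ and every policy in $\Pi_{\ell+1}$ is $\Delta_\ell$-optimal.

For $\ell=0$, this follows from $2^L>K$ and $\mathcal E(1)\ge H$. For the induction step, $|J-\widehat J|\le\mathcal E(\widehat w_\ell)$ on $\Pi_\ell$. Thus $\pi^\star$ survives, and every survivor is $4\mathcal E(\widehat w_\ell)$-optimal. The claim now follows from $\widehat w_\ell\le66w_\ell$, Lemma 8.2 and (9).

The scaling condition on $\mathcal E$ gives

$$\sum_{\ell=1}^L2^{-(L-\ell)}\Delta_{\ell-1}\le C\mathcal E(\bar d/K)\sum_{j\ge0}(j+2)^{3/4}2^{-j/4}\le C\mathcal E(\bar d/K).\tag{15}$$

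With probability at least $1-\delta$, all phases before $L$ are good. The regret is then at most $\sum_\ell n_\ell\Delta_{\ell-1}$. Since $n_\ell\le K2^{-(L-\ell)}$, (15) bounds this by $CK\mathcal E(\bar d/K)$.

For the expectation, suppose that phase $\ell$ is the first to fail. All later policies still belong to $\Pi_\ell$, so the failure adds at most $K\Delta_{\ell-1}$ to the regret. By Lemma 8.1 and (15), the expected addition is at most $CK\mathcal E(\bar d/K)$. This proves Theorem 6.1.

When all phases before $L$ are good, the last policy has suboptimality at most $\Delta_{L-1}\le C\mathcal E(\bar d/K)$. The second entry of (3) then gives Corollary 6.4. $\square$

## 9 Lower Bound Analysis

### 9.1 From Regret to Guessing Games

Put $H_0=\lfloor H/2\rfloor$. A *game with entry probability $g$* is a POMDP, with rewards not yet specified, that has absorbing states $\mathsf{out}$, $\mathsf{win}$ and $\mathsf{lose}$. It starts in $\mathsf{out}$ with probability $1-g$. Otherwise it is *entered*, and reaches $\mathsf{win}$ or $\mathsf{lose}$ by step $H_0$ under every policy. Let $v(\pi)$ be the probability of winning, given entry.

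**Proposition 9.1 (Hard games).** Assume (4), and let $g,\eta\in(0,1]$ satisfy $gK\eta^2\le2^{-31}d$. There is a finitely supported prior on games with entry probability $g$ and the given sizes such that:

1. in each game, $v(\pi)=\frac{1+\eta}2-\eta\,t(\pi)$, where $t(\pi)\in[0,1]$ and some deterministic policy has $t(\pi)=0$;
2. every learner satisfies $\mathbb E\,t(\pi_k)\ge1/40$ for all $k\le K$.

The proof is in Appendix A.

### 9.2 Amplify the Error by the Risk Measure

*Proof of Theorem 6.2.* Apply Proposition 9.1 with

$$x=\min\{2^{-31}d/K,\ e^{-\gamma^+H}\},\qquad g=\max\{x,e^{-\beta}\},\qquad \eta=\sqrt{x/g}.$$

Assign the following rewards per step.

| | $\mathsf{out}$, all steps | Other states, $h\le H_0$ | $\mathsf{win}$, $h>H_0$ | Remaining cases |
|---|---|---|---|---|
| $\gamma>0$ | 0 | 1 | 1 | 0 |
| $\gamma<0$ | 1 | 0 | 1 | 0 |

Let $Z(\pi)=\mathbb E^\pi e^{\gamma R-\gamma^-H}$ and $B_0=e^\beta-e^{|\gamma|H_0}$. Then $B_0\ge e^{\beta/2}(e^{\beta/2}-1)\ge e^{\beta/2}\sigma$, and

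$$Z(\pi)=1-g+ge^{|\gamma|H_0}+gB_0\cdot\begin{cases}v(\pi),&\gamma>0,\\1-v(\pi),&\gamma<0.\end{cases}$$

An optimal policy has $t=0$. With $Z_{\min}=\min\{Z(\pi),Z(\pi^\star)\}$, it follows that

$$J(\pi^\star)-J(\pi)=\frac1{|\gamma|}\ln\Big(1+\frac{g\eta B_0\,t(\pi)}{Z_{\min}}\Big).$$

We claim that $Z_{\min}\le2\sqrt{ge^\beta}$. If $g=e^{-\beta}$, every policy has $Z\le1+ge^\beta=2$. Otherwise $\gamma<0$ and $\eta=1$. The optimal policy then always wins, so $Z(\pi^\star)\le1+ge^{\beta/2}\le2\sqrt{ge^\beta}$.

Since $g\eta B_0\ge\sigma\sqrt x\sqrt{ge^\beta}$, concavity of the logarithm gives

$$J(\pi^\star)-J(\pi)\ge\frac1{|\gamma|}\ln\Big(1+\frac{t(\pi)}2\sigma\sqrt x\Big)\ge\frac{t(\pi)}{2|\gamma|}\ln(1+\sigma\sqrt x).$$

Take expectations and sum over the episodes. Some game in the support of the prior has at least the average regret. $\square$

*Proof of Corollary 6.3.* Use the expectation bound of Theorem 6.1 with $\delta=1$, for which $\bar d\le2d$.

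In (a), the second entry of that theorem gives the upper bound. In the lower bound, $x=2^{-31}d/K$ and $\sigma\sqrt x\le1$, so $\ln(1+\sigma\sqrt x)\ge\sigma\sqrt x/2$.

In (b), use $\ln(1+uy)\le u\ln(1+y)$ for $u\ge1$. Theorem 6.2 gives the lower bound, and the first entry of Theorem 6.1 gives the upper bound for $K\ge d$. For $K<d$, the regret is at most $KH\le4\Phi(K)$, because $e^{\beta/2}\le1+2\sigma$. $\square$

**Discussion.** In the risk-neutral case, the rate is $\sqrt{H^3S(SA+O)K}$, compared with $\sqrt{H^3SAK}$ for MDPs [7, 14]. Seeing states only in hindsight thus costs a factor of order $\sqrt{S+O/A}$.

Theorem 4.2 of [2] states a leading term $\widetilde O(\mathrm{poly}(H)\sqrt{(SA+SO)K})$ for time-homogeneous models. Its lower-order terms, reproduced in [1], are polynomial in the sizes and polylogarithmic in $K$.

To compare, take $A=O=2$, $H=\lceil28\log_2S\rceil$ and $\alpha=1$ in Appendix B. These instances have a known initial state, and including the step in the state makes them time-homogeneous. For $K=S^{10}$ and $\delta=1/K$, the stated bound is $\sqrt{SK}\,\mathrm{polylog}(S)$, whereas every learner incurs $\Omega(S\sqrt K)$. That bound therefore cannot hold as stated. The quadratic dependence on $S$ in [1] is necessary.

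## 10 Conclusion and Future Work

We have determined the minimax regret of entropic-risk learning with hindsight observations up to absolute constants, in the range of Corollary 6.3(a). The same analysis settles the CVaR rate in the corresponding range.

Three gaps remain outside these ranges. For fewer episodes, our bounds can differ by $\sqrt{\log H}$. For risk-seeking agents with $K<e^\beta d$, they can differ by more. Finally, when $S+O/A$ is much smaller than $\ln(HA)$, the union bound over rows makes $\bar d$ much larger than $d$.

## Appendix A. Construction of the Hard Games

We prove Proposition 9.1. Put $H_1=\lceil H/4\rceil$. Number the actions from zero, and let $\bar a\in\mathbb F_2$ be the parity of action $a$. Unspecified rows are fixed arbitrarily, independently of the unknown parameters. Unless stated otherwise, a state emits a fixed blank symbol. We use the standard fact that two laws with affinity $a$ have total variation distance at most $\sqrt{1-a^2}$.

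### A.1 The Transition Game: $O\le SA$

In this case $d\le2HS^2A$. Let $q\ge1$ be the largest integer with $200q2^q\le S$, and put $m=10q$ and $N=m2^q$. Maximality gives $S/80<N\le S/20$.

**The code.** We use the Gilbert–Varshamov argument. The binary entropy of $1/10$ is less than $1/2$, so

$$V:=\sum_{i<q}\binom{10q}i<2^{5q}.$$

Choose $\xi_1,\dots,\xi_m\in\mathbb F_2^{5q}$ successively, each different from every sum of fewer than $q$ predecessors. Any $q$ of these vectors are linearly independent. Define

$$\mathcal C=\big\{(\langle\mathbf a,\xi_j\rangle)_{j\in[m]}:\mathbf a\in\mathbb F_2^{5q}\big\}.$$

Since $|\mathcal C|V<2^m$, some $\mathbf u\in\mathbb F_2^m$ has Hamming distance at least $q$ from $\mathcal C$. We obtain two properties.

- **(C1)** Every word in $\mathbf u+\mathcal C$ differs from every word in $\mathcal C$ in at least a tenth of the coordinates.
- **(C2)** Any $q$ coordinates of a uniform word from $\mathcal C$, or from $\mathbf u+\mathcal C$, are independent uniform bits.

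**The dynamics.** An entered episode has four stages.

1. *Routing.* The agent starts in a waiting state. It moves to the root of a complete binary tree when it first plays an odd action, or at step $H_1$ at the latest. Action parities then lead it to a leaf. The number of leaves is the power of two in $(S/8,S/4]$.
2. *Pulling an arm.* An arm $i$ consists of an arrival time, a leaf and an action at that leaf. There are $M\ge HSA/32$ arms. Each has a table $\theta_i:\{0,1\}^q\times[m]\to\mathbb F_2$. Pulling it leads to a state $(\omega,j,y)$, where $(\omega,j)$ is uniform and $y=\theta_i(\omega,j)$ with probability $(1+\eta)/2$.
3. *Revealing the block.* For $q$ steps, the state emits the last bit of $\omega$ and then deletes that bit. The pair $(j,y)$ is retained and stays hidden. The blank symbol is $0$, so two observations suffice.
4. *Answering.* For $e=1,\dots,5q$, the state is $(e,j,y)$, and action $a$ replaces $y$ by $y+\bar a\,\xi_j(e)$. After the last update, the process moves to $\mathsf{win}$ if $y=0$ and to $\mathsf{lose}$ otherwise.

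The tree has fewer than $S/2$ states. The revealing stage has $2m\sum_{j=1}^q2^j\le4N$ states, and the answering stage has $100q^2\le5N$. With the four special states, the total is at most $S/2+10N\le S$.

The tree has depth at most $\log_2S-2$, and $q\le\log_2S-1$. By (4), the outcome is therefore reached by step $H_1+\log_2S+6q\le H/2-5\le H_0$.

**The prior.** Choose an arm $i^\star$ uniformly. Independently for every arm $i$ and block $\omega$, draw $\theta_i(\omega,\cdot)$ uniformly from $\mathcal C$ if $i=i^\star$, and from $\mathbf u+\mathcal C$ otherwise.

**The winning probability.** Let $\mathbf a$ be the vector of answering parities. The agent wins exactly when the original $y$ equals $\langle\mathbf a,\xi_j\rangle$. Given the arm and $\omega$, the observations do not depend on $(j,y)$, so neither does $\mathbf a$. Hence

$$v(\pi)=\frac{1+\eta}2-\eta\,t(\pi),$$

where $t(\pi)$ is the expected relative Hamming distance between $\theta_i(\omega,\cdot)$ and the codeword played.

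A deterministic policy attains $t=0$ by pulling $i^\star$, reading $\omega$, and playing the corresponding codeword. Let $\varphi_i(\pi)$ be the probability of pulling arm $i$, given entry. These probabilities sum to one and do not depend on the tables. By (C1),

$$t(\pi)\ge\big(1-\varphi_{i^\star}(\pi)\big)/10.\tag{16}$$

**Lemma A.1 (Indistinguishability).** Let $n=\lfloor2^{-16}N/\eta^2\rfloor$. Consider $n$ samples $(\omega,j,y)$ from one arm, averaged over its table. The laws obtained from the $\mathcal C$ prior and from the $\mathbf u+\mathcal C$ prior have total variation distance at most $1/4$.

*Proof.* Condition on the sampled coordinates $z=(\omega,j)$, whose law is the same under both priors. Let $n_z$ be their multiplicities.

The labels at $z$ have one of two laws $\nu_{z,0},\nu_{z,1}$, according to the value of $\theta(z)$. The total variation distance $\zeta_z$ between these laws satisfies

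$$\zeta_z\le\sqrt{1-(1-\eta^2)^{n_z}}\le\eta\sqrt{n_z}.$$

We can write $\nu_{z,b}=(1-\zeta_z)\nu_z+\zeta_z\nu'_{z,b}$, with a common component $\nu_z$. Mark each coordinate independently with probability $\zeta_z$. Draw its labels from $\nu'_{z,\theta(z)}$ if it is marked, and from $\nu_z$ otherwise.

The labels now depend on the table only through its marked entries. If every block has fewer than $q$ marks, then by (C2) these entries have the same law under both priors. It remains to bound the probability that some block has at least $q$ marks.

For distinct coordinates $z_1,\dots,z_q$, the multinomial counts satisfy $\mathbb E\prod_jn_{z_j}\le(n/N)^q$. By Jensen's inequality, all of them are marked with probability at most $(\eta\sqrt{n/N})^q$. A union bound gives

$$2^q\binom{10q}q\big(\eta\sqrt{n/N}\big)^q\le(20e/256)^q\le1/4.\qquad\square$$

**Adaptive learners.** Let $\mathbb P_i$ be the law of the interaction given $i^\star=i$. Let $\mathbb P_0$ be its law when all tables use $\mathbf u+\mathcal C$. Draw the sample sequence of each arm in advance. Given the actions, the entire hindsight trajectory of an entered episode is determined by the one sample it reads.

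Fix $k\le K$, let $T_i$ count the pulls of arm $i$ before episode $k$, and put

$$F_i=\max\big\{1\{T_i>n\},\ \varphi_i(\pi_k)\big\}.$$

This variable depends on the sequence of arm $i$ only through its first $n$ samples. All other randomness is independent of those samples and has the same law under $\mathbb P_i$ and $\mathbb P_0$. Lemma A.1 therefore gives

$$\mathbb E_i\varphi_i(\pi_k)\le\mathbb E_iF_i\le\mathbb E_0F_i+\frac14\le\frac{\mathbb E_0T_i}{n+1}+\mathbb E_0\varphi_i(\pi_k)+\frac14.$$

Moreover, $\sum_i\mathbb E_0T_i\le gK$, $M\ge4$, and

$$M(n+1)\ge2^{-28}HS^2A/\eta^2\ge4gK.$$

Averaging over $i$ gives $\mathbb E\varphi_{i^\star}(\pi_k)\le3/4$. By (16), $\mathbb E\,t(\pi_k)\ge1/40$.

### A.2 The Emission Game: $O>SA$

In this case $d\le2HSO$. Put $S'=\lfloor S/4\rfloor$ and $O'=\lfloor O/4\rfloor$. Besides the three absorbing states, use states $x\in[S']$ and $(x,y)\in[S']\times\mathbb F_2$. Besides the blank, use observations $x\in[S']$ and $(j,z)\in[O']\times\mathbb F_2$. These fit within the given sizes.

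A *cell* is a triple $\kappa=(h,x,j)\in\{3,\dots,H_1+2\}\times[S']\times[O']$. There are $M\ge HSO/100$ cells. The prior gives each cell an independent uniform bit $\theta(\kappa)$.

An entered episode starts in a uniform state $x$, which emits $x$ from step 2 onwards. At a uniformly random step $h\in\{3,\dots,H_1+2\}$, the state becomes $(x,y)$ with $y$ uniform. Time-dependent transition probabilities realize this independently of the actions. The new state emits $(j,z)$, where $j$ is uniform and

$$z=y+\theta(h,x,j)+\chi,\qquad \Pr(\chi=0)=\frac{1+\eta}2,$$

with an independent noise bit $\chi$. The action $a$ at this step wins if $\bar a=y$ and loses otherwise.

Because $y$ is uniform, $z$ is uniform and independent of $(\kappa,\chi)$. Thus $v(\pi)=\frac{1+\eta}2-\eta\,t(\pi)$, with

$$t(\pi)=\frac1M\sum_\kappa\Pr{}^\pi\big(\bar a+z\ne\theta(\kappa)\mid\kappa\big).$$

The agent observes $\kappa$ and $z$, so a deterministic policy attains $t=0$. The law of $\bar a+z$ given $\kappa$ depends only on the policy. Each $\pi_k$ therefore defines a randomized estimator of every bit $\theta(\kappa)$.

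The learner's data are a function of its own randomness and at most $K$ independent records. Each record is either "not entered" or $(\kappa,y,z)$. Flipping one bit of $\theta$ gives record laws with affinity

$$1-\frac gM\big(1-\sqrt{1-\eta^2}\big)\ge1-\frac{g\eta^2}M.$$

The total variation distance between the data laws is thus at most $\sqrt{2Kg\eta^2/M}\le1/2$. Every estimator of the bit errs with probability at least $1/4$, so $\mathbb E\,t(\pi_k)\ge1/4$. This completes the proof of Proposition 9.1. $\square$

## Appendix B. Extension to CVaR

We prove Corollary 6.5. With $\phi(u)=\min\{1,u/\alpha\}$, the objective is

$$J(\pi)=H-\int_0^H\phi\big(\Pr{}^\pi(R\le x)\big)\,dx.$$

**Upper bound.** The function $\phi$ is $1/\alpha$-Lipschitz in $u$ and $2/\sqrt\alpha$-Lipschitz in $\sqrt u$. Apply (5) to $1\{R\le x\}$. For any set $G$, this gives

$$|J-\widehat J|\le\frac{2H}{\sqrt\alpha}\rho_G+\frac H\alpha\max\{P(G^c),Q(G^c)\}.$$

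By Lemma 7.2, with $w=\widehat W(\pi)$,

$$|J-\widehat J|\le\frac H{\sqrt\alpha}\min\Big\{15\sqrt{\Lambda w},\ 8\sqrt w+\frac{16\Lambda^2w}{\sqrt\alpha}\Big\}\le16H\sqrt{\frac w\alpha}\Big[1+\Big(\frac{\Lambda^5w}\alpha\Big)^{1/4}\Big].$$

The last expression is a modulus. Section 8, with $\delta=1$, gives expected regret $O(H\sqrt{dK/\alpha})$ for $K\ge\Lambda^5d/\alpha$.

**Lower bound.** Apply Proposition 9.1 with $g=\alpha$ and $\eta^2=2^{-31}d/(\alpha K)$. Give reward zero in $\mathsf{lose}$ after step $H_0$, and reward one everywhere else. Then $J(\pi)=H-(H-H_0)(1-v(\pi))$. The expected regret is at least $K(H-H_0)\eta/40=\Omega(H\sqrt{dK/\alpha})$. $\square$
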